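# The Exact Asymptotic Ratio of First-Fit for $k$-times Bin Packing with Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-times bin packing ($k$BP), every item must be placed in $k$ distinct bins, using as few bins as possible. Baghel, Ravsky and Segal-Halevi introduced this problem as a tool for fair electricity distribution. Their algorithm $FFk$ runs First-Fit $k$ times over the same list. They bounded its asymptotic ratio by $1.5+\frac1{5k}$, and conjectured that its absolute ratio is $1.375$ for $k>1$.

For every $k$, we construct instances on which the ratio of $FFk$ tends to $\frac43+\frac2{9k}$. We then prove a matching upper bound for every sufficiently large fixed $k$. Thus the asymptotic ratio is exactly $\frac43+\frac2{9k}$ for all but finitely many $k$. Our proof gives no explicit threshold for $k$. The construction also refutes the conjecture for $2\le k\le5$.

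**Keywords:** bin packing · First-Fit · asymptotic approximation ratio · fair division · electricity distribution

## 1 Introduction

When a power station cannot serve all households at once, it must connect them in turns. Suppose that the supply is $1$, and that a household benefits only when its whole demand is met. The *egalitarian connection time* is the largest fraction of time for which all households can be served.

### 1.1 The $k$-times bin-packing problem

Baghel, Ravsky and Segal-Halevi [2] treat the list $D$ of demands as a list of items. They pack every item into $k$ distinct bins of capacity $1$, and connect the bins in turn. With $q$ bins, each household is served for a fraction $k/q$ of the time.

Their algorithm $FFk$ reads $D_k=DD\ldots D$, which consists of $k$ copies of $D$. It puts each item into the first bin that has room for it and holds no copy of it. Their electricity experiments use $k=100$, and they leave the approximation ratio of $FFk$ open.

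### 1.2 The approximation ratio of $FFk$

We determine the asymptotic ratio for every sufficiently large $k$.

*Upper bound* **(Section 4).** There is a $k_0$ such that, for every fixed $k\ge k_0$, the asymptotic ratio is at most $\frac43+\frac2{9k}$. Some restriction on $k$ is necessary, since the ratio for $k=1$ is $1.7>\frac{14}9$.

*Lower bound* **(Section 5).** For every $k$, the asymptotic ratio is at least $\frac43+\frac2{9k}$. In our example, $FFk$ closes bins when they are about three-quarters full, which accounts for $\frac43$. The list ends with items slightly larger than $\frac12$. Their last copies stay alone, and each costs an extra third of a bin. Such items occur in two-thirds of the optimal bins, which accounts for $\frac29$.

For electricity distribution, this means the following. For fixed $k\ge k_0$, as the total demand grows, the fraction of the egalitarian connection time that $FFk$ guarantees tends to exactly $\frac{9k}{12k+2}$.

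**Section 6** lists open questions. Three weight computations appear in the Appendix.

## 2 Related Literature

*First-Fit.* The classical asymptotic ratio $1.7$ is due to Ullman [6] and to Johnson, Demers, Ullman, Garey and Graham [5]. Dósa and Sgall [4] proved that it is also the absolute ratio. We use the weighting method of these papers. Our example also uses a device found in [5]: sizes are perturbed along a chain, and the optimal packing shifts the chain by one step.

*First-Fit for $k$BP.* The closest work is [2], which proves $FFk(D_k)\le(1.5+\frac1{5k})OPT(D_k)+3k$. For $k=2$, it gives arbitrarily large examples with ratio $1.35$ and one small example with ratio $1.375$. The examples that it analyzes for general $k$ have ratios tending to $1$. We borrow two ideas from its upper bound: grouping bins by the copy of $D$ that opens them, and tracking bins that hold one item slightly larger than $\frac12$.

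*First-Fit Decreasing.* For sorted lists, Baghel [1] proves the bound $\frac{11}9OPT(D_k)+3k$ in some special cases. Our lists are in arbitrary order.

*Bin packing with constraints.* Dósa and Epstein [3] analyze First-Fit when the number of items per bin is bounded. There the input is an arbitrary sequence, whereas our bound depends on the input being periodic.

## 3 Definitions and Notation

### 3.1 Electricity division and $k$BP

The list $D$ has $n$ items, with sizes in $(0,1]$. We use the same letter for an item and its size. A bin $B$ has size $V(B)$, gap $g(B)=1-V(B)$, and smallest item $\min B$. An item is *large* if it exceeds $\frac12$. We write $[y]_a^b=\min\{b,\max\{a,y\}\}$.

Let $1/\Lambda$ be the egalitarian connection time. Then there is a random feasible bin $P$ that contains each item with probability exactly $1/\Lambda$. Moreover,
$$V(D)\le\Lambda\le OPT(D_k)/k\le 2V(D)+1.$$
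The *asymptotic ratio* $R_k$ is the limit superior of $FFk(D_k)/OPT(D_k)$ as $OPT(D_k)\to\infty$ with $k$ fixed.

### 3.2 The run of $FFk$

*Round $j$* processes the $j$th copy of $D$, and the bins opened in it form *generation $j$*. Time is measured by the number of items processed. A bin $B$ *crosses* $t$ if $\min B\le t\le g(B)$. It is *unfinished* if $V(B)\le\frac23$ and it does not consist of one large item.

**Lemma 3.1.** *The following hold at every time.*

*(a) When an item $x$ enters a bin, fewer than $k$ earlier bins have gap at least $x$.*

*(b) At most $k$ bins cross any given $t$. Consequently, $\sum_B(\phi(g(B))-\phi(\min B))^+\le k$ for every continuous nondecreasing $\phi$ with values in $[0,1]$.*

*(c) At most $2k$ bins are unfinished.*

*Proof.* At most $k-1$ bins already hold a copy of $x$, which gives (a). If $k+1$ bins crossed $t$, the smallest item of the last one would contradict (a), because gaps only decrease. Integrating over the values of $\phi$ gives the sum in (b). Every unfinished bin crosses $\frac12$ or $\frac13$, which gives (c). ∎

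## 4 Upper Bound

**Theorem 4.1.** *There is a $k_0$ such that, for every fixed $k\ge k_0$,*
$$\limsup_{\Lambda\to\infty}\frac{FFk(D_k)}{\Lambda}\le\frac43k+\frac29 .$$

The proof has three stages.

- A list that needs about $\frac43\Lambda$ bins per round has a rigid structure, governed by one critical size $s$.
- Accounting round by round shows that the additional $\frac29$ can be reached only when $s$ is close to $\frac14$.
- In that case, we compare the last round with an earlier period of the run. This removes the remaining error, and it uses the fact that all rounds have the same order.

**Conventions.** Suppose that the inequality fails for infinitely many $k$. For each of them, there are $\gamma_k\in(0,1)$ and lists with arbitrarily large $\Lambda$ such that $FFk(D_k)\ge(\frac43k+\frac29+\gamma_k)\Lambda$. Fix one with $2^k\Lambda^{-1/2}<\gamma_k$.

The *mass* of a collection of items or bins is its cardinality divided by $\Lambda$. Total sizes and weights of collections are also divided by $\Lambda$, but those of individual bins are not. For a weight function $w$, put
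$$\langle w\rangle=\frac1\Lambda\sum_{x\in D}w(x)=\mathbb E\,w(P).$$

Terms of order $k^{O(1)}\Lambda^{-1/2}$ are *negligible*. We omit them from inequalities, and statements about all bins of the run allow a negligible mass of exceptions. This covers the exceptions in Lemma 3.1. In contrast, $o(1)$ refers to $k\to\infty$ and is never omitted. Constants in $O(\cdot)$ do not depend on $k$.

Let $N_j$ be the mass of generations $1,\dots,j$. By Lemma 3.1(c), $N_j-N_{j-1}\le2$. We will reach a contradiction by proving $N_k\le\frac43k+\frac29$.

### 4.1 The critical size

For $t>\frac15$, a *$t$-bin* is a nonempty feasible set $B$ with $g(B)\le t<\min B$. Let $\Phi(t)$ be the maximum mass of a fractional family of $t$-bins that uses each item of $D$ at most once.

**Lemma 4.1.** *Let $M\ge3$ be an integer, and let $M^{M+2}\le T\le k$. There is a $d\in[M,M^{M+2}]$ such that*
$$N_T-N_{T-d}\le d(\Psi+6/M).$$
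*Here either $\Psi=\frac54$, or $\Psi=\Phi(t)$ for some $t>\frac15$ such that, after round $T$, at least $k$ bins of generations $\le T-3$ have gap at least $t$.*

*Proof.* Consider the packing after round $T$. For $1\le i\le M+1$, let $t_i$ be the $k$th largest gap in generations $\le T-M^i$, or $0$ if there are fewer than $k$ such bins. This sequence is nonincreasing.

If $t_{M+1}\le\frac15$, take $i=M+1$. Otherwise take $i\le M$ such that the items of $D$ in $(t_{i+1},t_i]$ have mass at most $4/M$. This is possible because items above $\frac15$ have mass at most $4$.

Put $d=M^{i+1}$. Bins of generations in $(T-d,T-M^i]$ have gap at most $t_i$, and use only items of the last $d$ rounds. In the first case, their mass is at most $\frac54d$. In the second case, their items exceed $t_{i+1}$ by Lemma 3.1(a), so all but mass $4d/M$ of them are $t_i$-bins. The last $M^i$ generations add at most $2d/M$. ∎

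Apply the lemma repeatedly, starting at $T=k$. Since $N_k\ge\frac43k$ and $M$ is arbitrary, some $s=s(k)$ satisfies $\Phi(s)\ge\frac43-o(1)$. We call such a sequence *critical*, and put
$$\epsilon=\tfrac13-s,\qquad z(x)=(x-s)/\epsilon .$$
Three numbers with sum $1$ have $z$-values with sum $3$.

**Lemma 4.2.** *If $s$ is critical, then $\frac14-o(1)\le s<\frac13$. With probability $1-o(1)$, the items of $P$ that exceed $s$ form one of the following:*

- *a* pair*, with both $z$-values at least $3-o(1)$;*
- *a* triple*, whose $z$-values have sum $3-o(1)$ and minimum $o(1)$;*
- *a* quadruple*, with all $z$-values $o(1)$, which requires $s<\frac14$.*

*The probabilities $\beta$ of a pair and $\zeta$ of a quadruple satisfy $\beta\le\frac13+\zeta+o(1)$.*

*Proof.* Comparing sizes gives $\Phi(t)\le1/(1-t)$. For $t\ge\frac13$, give an item $x>t$ weight $1$ if $x\ge1-t$, and $\frac12$ otherwise. Every $t$-bin weighs at least $1$ and every feasible bin at most $1$, so $\Phi(t)\le1$. This proves the range of $s$.

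Put $\bar z=\min\{z,3\}$. Let $W(x)$ be $0$ for $x\le s$, $(3+\bar z(x))/9$ for $s<x<1-s$, and $1$ for $x\ge1-s$. Every $s$-bin weighs at least $1$.

If $P$ has at most one item above $s$, then $W(P)\le1$. With two or three such items, $W(P)\le\frac43$. With four, their $z$-values sum to at most $(1-4s)/\epsilon=o(1)$, so $W(P)\le\frac43+o(1)$.

Since $\langle W\rangle\ge\Phi(s)$, these bounds are nearly tight. First, $W(P)\ge\frac43-o(1)$ with probability $1-o(1)$. This gives the three types, apart from the minimum in a triple. It also shows that items of size at least $1-s$ have mass $o(1)$.

Second, a family attaining $\Phi(s)$ covers all but mass $o(1)$ of the items above $s$. Up to mass $o(1)$, it consists of two-item bins with $\bar z+\bar z'=3+o(1)$ and three-item bins with all $z$-values $o(1)$. Counting items gives $3-\beta+\zeta\ge\frac83-o(1)$.

Finally, let $G(z)=z(3-z)(2z-3)$. Since $G(0)=0$ and $G(3-z)=-G(z)$, summing over this family gives $\langle G(\bar z)\rangle=o(1)$, where only items above $s$ are counted. Pairs and quadruples in $P$ contribute $o(1)$. When $z_1+z_2+z_3=3$, we have
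$$G(z_1)+G(z_2)+G(z_3)=-6z_1z_2z_3 .$$
Hence the minimum in a triple is $o(1)$, except with probability $o(1)$. ∎

Fix a critical $s$. After passing to a subsequence, one of two cases holds:

- **Case 1:** $s\to\frac14$.
- **Case 2:** $s-\frac14$ is bounded below by a positive constant.

Let $\delta>0$ be a small absolute constant, chosen in Appendix A, and put $s^\pm=s\pm\delta\epsilon$.

**Lemma 4.3.** *There is a constant $c_0\in(0,\frac1{12}]$ such that, for large $k$, $\Phi(t)\le\frac43-c_0$ whenever $\frac15<t\le s^-$.*

*Proof.* Otherwise some $t\le s^-$ is critical along a subsequence. As $t\ge\frac14-o(1)$, Case 2 holds. Apply Lemma 4.2 to both sizes, noting that $s-t\ge\frac\delta{1+\delta}(\frac13-t)$.

A quadruple for $t$ has no item above $s$, so it has probability $o(1)$. Triples for $t$ therefore have probability at least $\frac23-o(1)$. Each has an item in $(t,s]$, so it is not a triple for $s$. But triples for $s$ also have probability at least $\frac23-o(1)$, a contradiction. ∎

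**Classes of items.** Let $\theta_0\to0$ be a positive upper bound on $(1-4s)/\epsilon$ and on the errors in the $z$-values of Lemma 4.2. Among the numbers $2^i\theta_0\le\sqrt{\theta_0}$ with $i\ge0$, choose $\theta$ so that items with $z\in(\theta,2\theta]$ have mass $o(1)$. Call $P$ *typical* if it has one of the three types and contains no such item.

An item is *small* if it is at most $s^-$. Any other item is

- *light* if $z\le\theta$;
- *medium* if $\theta<z<3-2\theta$;
- *heavy* if $z\ge3-2\theta$.

Large items are heavy. A typical triple has a light item, and it has two if it has a heavy item.

Let $a$ and $\alpha$ be the masses of the light and the large items of $D$. Counting them in the three types gives
$$a-\alpha\ge1-2\beta+3\zeta-o(1)\ge\tfrac13-o(1).\tag{1}$$

Put $\kappa=\frac13+\epsilon$, so that $z(\kappa)=2$. A *host* is a large item of size at most $1-\kappa$. Every large item in a typical $P$ is a host. A bin is *waiting* if it consists of one host.

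### 4.2 Accounting round by round

Let $\sigma_j\le\alpha$ be the mass of generation-$j$ bins that are waiting after round $j$, with $\sigma_0=0$. Let $m_j$ be the mass of non-small items of round $j$ that enter older generations. Define
$$\lambda_j=m_j-\sigma_{j-1},\qquad E_j=N_j-\tfrac13\sigma_j-\tfrac43j .$$

Generation $j-1$ is *loose* if at least $k$ of its bins have gap above $s^+$ after round $j$. Then all light items of round $j$ enter older generations, so (1) gives $\lambda_j\ge\frac14$. If it is not loose, all its waiting bins receive an item in round $j$.

A small item of round $j$ is *active* if it enters generation $j$ or a bin counted by $\sigma_{j-1}$. Let $A_j$ be the total size of these items.

**Lemma 4.4.** *In every round, $\lambda_j\ge-O(A_j)$ and $E_j\le E_{j-1}-\frac13\lambda_j+O(A_j)+o(1)$.*

*Proof.* For the first claim, we may assume that generation $j-1$ is not loose. A waiting bin that receives only small items receives total size at least $\frac16$, since otherwise it crosses $\frac16$. Thus $m_j\ge\sigma_{j-1}-6A_j$.

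For the second claim, give small, light, medium and heavy items weights $0,\frac13,\frac12,\frac23$, except that large non-hosts get $1$. A typical $P$ weighs at most $\frac43$. So generation $j$, just after its round, has total weight at most $\frac43-\frac13m_j+o(1)$.

Consider a finished bin of this generation without small items. It weighs at least $1$, unless it is waiting or consists of a light item and a non-heavy item. Bins of the latter kind cross $s+\theta\epsilon$, and waiting bins weigh $\frac23$.

Bins whose small items total at least $0.01$ have mass $O(A_j)$. Any other bin with a small item has gap below $0.01$. Its non-small items then total more than $0.98$, and weigh at least $1$. Summing the weights proves the claim. ∎

We cannot add up the errors of this lemma over $k$ rounds. The next lemma, proved in Appendix A, avoids doing so. Call round $T$ a *reset* if one of its small items enters a generation $\ge T-2$. In other rounds $A_j=0$, so $\lambda_j\ge0$.

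**Lemma 4.5.** *If none of the rounds $T+1,\dots,T'$ is a reset, then*
$$E_{T'}\le E_T-\frac1{20}\sum_{j=T+1}^{T'}\lambda_j+o(1),$$
*uniformly in $T$ and $T'$.*

In Case 1, the small items of $D$ have total size $o(1)$ by Lemma 4.2. Hence Lemma 4.4 gives $E_T\le o(1)$ for bounded $T$. In Case 2, small items can add bins in the first rounds. Appendix B bounds their effect.

**Lemma 4.6.** *In Case 2, for every constant $K$ and all $T\le K$, we have $E_T+\frac13\alpha\le\frac5{24}+o(1)$.*

We also need a weight function that distinguishes sizes very close to $\frac14$. For $0.24\le r<\frac14$, put $\eta=\frac14-r$ and
$$\phi(x)=\Big[\frac38+\frac{x-1/4}{8\eta}\Big]_{1/4}^{1/2},\qquad
v(x)=\begin{cases}0&x\le r,\\ \phi(x)&r<x\le0.45,\\ 1-\phi(\frac{1-x}2)&0.45<x\le\frac12,\\ 1-\phi(1-r-x)&\frac12<x<1-r,\\ 1&x\ge1-r.\end{cases}$$
The next lemma is proved in Appendix C.

**Lemma 4.7.** *(a) $\langle v\rangle\le\frac32-\frac14\alpha$.*

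*(b) If all items of a bin $B$ lie in $(r,\frac12]$, and $B$ crosses none of $\frac14,0.26,\frac12$, then $v(B)\ge1-(\phi(g(B))-\phi(\min B))^+$.*

*(c) Every $r$-bin has weight at least $1$.*

We now combine these lemmas.

**Lemma 4.8.** *Case 1 holds, and $\sigma_k=\alpha-o(1)$. Moreover, there is a constant $K$ with the following property. After any round $j>K$, all bins of generations $<j$ have gap below $\frac14$, except possibly bins of generation $j-1$ with a large non-host.*

*Proof.* Choose an integer $M\ge12/c_0$, and put $K=M^{M+2}$. If $T\ge K$ is a reset, then Lemma 3.1(a) forces $t<s^-$ in Lemma 4.1. Lemma 4.3 gives $N_T-N_{T-d}\le\frac43d-2$, and therefore $E_T\le E_{T-d}-1$.

We claim that $E_j\le\frac12$ for all $j$. Let $T$ be the last reset up to $j$, or $0$ if there is none. If $T<K$, then $E_T\le\frac14$, and Lemma 4.5 proves the claim. Otherwise, induction and Lemma 4.5 give $E_j\le-\frac12+o(1)$.

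Since $E_k\ge\frac29-\frac13$, the second alternative is impossible for $j=k$. So all resets precede round $K$. In Case 2, Lemmas 4.5 and 4.6 now give $N_k-\frac43k\le\frac5{24}+o(1)<\frac29$, a contradiction. Thus Case 1 holds, and
$$\frac29\le\frac13\sigma_k-\frac1{20}\sum_{j>K}\lambda_j+o(1).\tag{2}$$

If $s\ge\frac14$, only pairs among the three types have large items, so $\alpha\le\frac13+o(1)$. If $s<\frac14$, Lemma 4.7 with $r=s$ gives $\Phi(s)\le\frac32-\frac14\alpha$. Either way, $\alpha\le\frac23+o(1)$. By (2), both $\alpha$ and $\sigma_k$ equal $\frac23+o(1)$, and $\lambda_j=o(1)$ for $j>K$.

Fix $j>K$. Generation $j-1$ is not loose, so all its waiting bins receive non-small items in round $j$. Every quadruple, and every triple with a large item, has an item in $(s,\frac14]$. Such items have mass at least $\zeta+\alpha-\beta-o(1)\ge\frac13-o(1)$. As $\lambda_j=o(1)$, one of them enters, in round $j$, a bin $B^*$ that is new or is counted by $\sigma_{j-1}$.

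All bins before $B^*$ then have gap below $\frac14$. A generation-$(j-1)$ bin after $B^*$ received only items above $\kappa=\frac5{12}+o(1)$ in its own round. If it received two, its gap is below $\frac14$. If it was waiting, it now has a second item, and its gap is below $\frac14$ because it does not cross $\frac14$. ∎

### 4.3 The last round

*Proof of Theorem 4.1.* Call an item *tiny* if it is at most $0.24$, and a *filler* if it lies in $(0.24,\kappa]$. Light items are fillers, and every filler fits every waiting bin.

**Calm times.** Put $H=\lceil\sqrt\Lambda\rceil$. A time is *calm* if fewer than $H$ bins are waiting. We use the following observation.

(Q) *Only a negligible mass of bins ever receive an item of size at most $\kappa$ at a non-calm time, while being unfinished and having no large item.*

Indeed, all the waiting bins must come after such a bin. So it was unfinished when some bin with index divisible by $H$ was opened. There are $O(k\Lambda/H)$ such moments, with at most $2k$ unfinished bins at each.

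Consequently, a bin opened during a non-calm interval starts with an item above $\kappa$. At the end of the interval, it contains a large item or two items above $\kappa$.

Round $k$ has a calm time. Otherwise, its light items could enter only older generations or new bins with a large item. The former take mass at most $m_k\le\alpha+o(1)$, and the latter at most $2(\alpha-\sigma_k)=o(1)$. This contradicts (1).

Let $\tau$ and $\tau'$ be the first and last calm times of round $k$, counting its endpoints. They cut the list into three consecutive parts, $D=XYZ$.

**Early bins.** Put $u(x)=\frac43x$. The *early bins* are those of generations $\le k-3$, with their contents after round $k-1$. By Lemma 4.8, each has a nonnegative *surplus* $u(B)-1$. Let $L$ be their total surplus, and put $\ell=L/k$.

An early bin is *overfull* if its gap is at most $0.24$. Its surplus then exceeds $0.01$. An early bin with a tiny item is overfull, by Lemma 3.1(b). So is one that received an item while neither waiting nor unfinished, since its size was already above $0.58$.

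Let $r<\frac14$ be the larger of $0.24$ and the $k$th largest gap among early bins of generations $\le k/2$. Use this $r$ in $v$. Call an item *odd* if it is at most $r$ or lies in $(1-\kappa,1-r)$. We claim that
$$\text{the odd items of } D \text{ have total size } O(\ell).\tag{3}$$
It suffices to find $\Omega(k)$ rounds in which they go to overfull bins.

- Tiny items do so in all rounds $\le k-3$.
- Items in $(1-\kappa,1-r)$ do so in rounds $\le k/2$, since they cannot remain alone.
- Items in $(0.24,r]$ of rounds in $(3k/4,k-3]$ enter generations $\le k/2$, by Lemma 3.1(a). Those bins already have gap below $\frac14$, by Lemma 4.8.

This proves (3).

**Weights for the last round.** Give items of rounds $<k$ weight $u$, and items of round $k$ weight $f$. We set $f=u$ on $X$, on odd items, and on items of size at least $1-r$. The remaining values are:

| Part | Host | Filler | Item in $(\kappa,\frac12]$ |
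|---|---|---|---|
| $Y$ | $u+\frac1{12}$ | $v$ | $v$ |
| $Z$ | $1$ | $\frac14$ | $v$ |

We check that the total shortfall of the bins below weight $1$ is $O(\ell)$.

First take a bin that has size below $\frac34$ at time $\tau$. It is not early. Waiting and unfinished bins are negligible, and bins with one odd large item have mass $O(\ell)$ by (3). Any other such bin has size above $\frac23$. It has no large item, as it does not cross $\frac14$. By (Q), it was not opened during $X$, so its final gap is below $\frac14$ by Lemma 4.8. Either all its later items have weight $u$, or one of them adds at least $\frac14$ to its weight of at least $\frac89$. In both cases it reaches weight $1$.

Now take a bin opened after $\tau$. Evaluate it at time $\tau'$ if it was opened during $Y$, and at the end otherwise. By (3), we may ignore bins whose odd items total at least $0.01$. If any other bin has an odd item, its non-odd items total more than $0.98$ and form an $r$-bin.

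- A bin opened during $Y$ that has a host also has a second non-odd item, because $\tau'$ is calm. It weighs at least $\frac34+\frac14$.
- A bin opened during $Y$ without a large item is covered by Lemmas 4.7 and 3.1(b).
- A bin opened during $Z$ has a large item, or two items of weight at least $\frac12$.

Hosts in $Z$, and items of size at least $1-r$, weigh at least $1$ by themselves. This completes the check.

Let $L'$ be the mass of bins of generations $k-1$ and $k$ that, at time $\tau$, hold a host and another item above $\kappa$. Each weighs more than $\frac65$. Therefore
$$N_k\le k\langle u\rangle+\langle f-u\rangle-L-\tfrac15L'+O(\ell).\tag{4}$$
Since $\langle u\rangle\le\frac43$ and $N_k\ge\frac43k$, we obtain $L=O(1)$ and $\ell=o(1)$.

**A reference period.** A bin has at most four non-tiny items. By averaging, there is a block of six consecutive rounds between $K+2$ and $k/2$ such that the early bins containing its non-tiny items have total surplus $O(\ell)$. In particular, the overfull ones have mass $O(\ell)$. By (Q), all but mass $O(\ell)$ of the block's fillers that arrive at non-calm times enter waiting bins.

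The middle four rounds contain a calm time $\tau_0$. Otherwise, fillers of mass $4a-o(1)$ would enter distinct waiting bins. By Lemma 4.8, the available waiting bins have mass at most $5\alpha$, which contradicts (1).

The *reference period* is $(\tau_0,\tau_0+n]$. It contains each item of $D$ once. Let $\tau_1$ be its time congruent to $\tau$ modulo $n$. We claim that the mass of waiting bins is at most
$$O(\ell)\ \text{ at time }\tau_0+n,\qquad L'+O(\ell)\ \text{ at time }\tau_1.\tag{5}$$

For a time interval $I$, let $\Delta(I)$ be the mass of its hosts minus the mass of its fillers. Given $t$ in the reference period, let $I$ run from the last calm time up to $t$. Then $I$ has length at most $n$, and the waiting mass at $t$ is at most $\Delta(I)+O(\ell)$.

Shifting $I$ by a multiple of $n$ preserves $\Delta(I)$. Suppose that the shifted interval ends at a calm time. Its hosts then lie in bins opened within it, by Lemma 3.1(c), and they are not alone. Hence $\Delta(I)$ is at most the mass of its hosts that have companions but no filler among them.

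For $t=\tau_0+n$, shift $I$ to end at $\tau_0$. These hosts belong to the block and lie in overfull bins, so their mass is $O(\ell)$. For $t=\tau_1$, shift $I$ to end at $\tau$. Each such host is counted by $L'$, or has tiny companions of total size at least $\frac16$. By (3), this proves (5).

Call an early bin *clean* if it is not overfull, has gap at most $r$, and consists of non-odd items of the reference period. A non-overfull bin with items on both sides of an endpoint of the period was waiting or unfinished at that endpoint. Thus (3), (5) and the choice of the block show that clean bins cover $D$, apart from total size $O(\ell)$. Their mass $Q$ satisfies
$$\langle u\rangle-O(\ell)\le Q\le\langle v\rangle,\tag{6}$$
where the second inequality is Lemma 4.7(c).

**Comparing the two periods.** We bound $h=f-u$ on each clean bin $B$.

- If $B$ is one item of size at least $1-r$, then $h(B)=0$.
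- If $B$ has no large item, it lies within one of $X,Y,Z$, since otherwise it was unfinished at one of three cut times. As $u(B)\ge1$ and $v(B)\ge1$, we get $h(B)\le v(B)-1$.
- Otherwise $B$ consists of a host and a filler. In $X,Y,Z$ respectively, the host contributes at most $0,\frac1{12},\frac13$, and the filler at most $0,\frac16,0$.

In the last case $h(B)\le\frac13$, unless the host is in $Z$ and the filler is in $Y$, when $h(B)\le\frac12$. If that filler arrived first, the bin was unfinished at a cut time. If the host arrived first, the bin was waiting at time $\tau_1$. So these bins have mass at most $L'+O(\ell)$.

Summing, we obtain
$$\langle h\rangle\le(\langle v\rangle-Q)+\tfrac13\alpha+\tfrac16L'+O(\ell).$$
The first term is nonnegative, so we may multiply it by $\frac43$. Lemma 4.7(a) and (6) then give
$$\langle h\rangle\le2-\tfrac43\langle u\rangle+\tfrac16L'+O(\ell).$$
Substituting into (4), for large $k$ we have
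$$N_k\le\big(k-\tfrac43\big)\langle u\rangle+2-L+O(L/k)\le\tfrac43k+\tfrac29 .$$
This is the required contradiction. ∎

## 5 Lower Bound

**Theorem 5.1.** *For every positive multiple $N$ of $3$, there is a list $D$ of $9N$ items such that, for every $k\ge1$,*
$$FFk(D_k)=4kN+\tfrac23N,\qquad OPT(D_k)\le k(3N+1).$$

*Proof.* Put $\varepsilon=1/(1000N^2)$, and define
$$\begin{aligned}
q&=\tfrac14-6N\varepsilon, & q'&=\tfrac14+19N\varepsilon,\\
b_i&=\tfrac12+i\varepsilon, & p_i&=\tfrac14+(6N+1-i)\varepsilon &&(1\le i\le2N),\\
x_i&=\tfrac38+26Ni\varepsilon, & y_i&=\tfrac38+7N\varepsilon-26Ni\varepsilon &&(1\le i\le N).
\end{aligned}$$
The list is
$$D=p_1,\dots,p_{2N},\ (q',q,q)^N,\ x_1,y_1,\dots,x_N,y_N,\ b_1,\dots,b_{2N},$$
where repeated sizes denote different items.

The smallest size is $q$. Thus a bin of size above $\frac34+6N\varepsilon$ is *closed*: it can receive nothing more. Three of the $p_i$ form a closed bin, since each lies in $(\frac14+4N\varepsilon,\frac13)$. Also,
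$$q'+2q=x_i+y_i=\tfrac34+7N\varepsilon,\qquad b_i+p_i=\tfrac34+(6N+1)\varepsilon,$$
so these three combinations are closed.

In round $1$, $FFk$ successively closes $2N/3$ triples of $p$-items, $N$ bins $\{q',q,q\}$, and $N$ bins $\{x_i,y_i\}$. It then opens a bin for each $b_i$.

In every later round, $p_i$ enters and closes the bin holding the previous copy of $b_i$. The rest of the round repeats the rest of round $1$, and opens $4N$ bins. No placement is prevented by a copy of the same item. This proves the first equality.

For the optimum, observe that
$$b_i+p_{i+1}+q=1\quad(i<2N),\qquad x_i+y_{i+1}+q'=1\quad(i<N).$$
These $3N-2$ bins leave six items, which fit into $\{b_{2N},p_1\}$, $\{x_N,y_1\}$ and $\{q,q'\}$. Repeat this packing $k$ times. ∎

Since $OPT(D_k)\ge k\Lambda$, the two theorems give our main result.

**Corollary 5.1.** *For every $k$, $R_k\ge\frac43+\frac2{9k}$. For every $k\ge k_0$,*
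$$R_k=\frac43+\frac2{9k}\qquad\text{and}\qquad\liminf_{\Lambda\to\infty}\frac{k/FFk(D_k)}{1/\Lambda}=\frac{9k}{12k+2}.$$

**Example 5.1.** For $k=2$ and $N=9$, $FFk$ uses $78$ bins while $56$ suffice, so its ratio exceeds $1.39$. As $N$ grows, the lower bound tends to $\frac{13}9$. More generally, $\frac43+\frac2{9k}>1.375$ for $2\le k\le5$, so the conjecture of [2] fails for these $k$.

## 6 Conclusion and Future Directions

For every sufficiently large $k$, the coefficient $1.5+\frac1{5k}$ of [2] can be lowered asymptotically to $\frac43+\frac2{9k}$. For no $k$ can it be lowered further. We leave the following questions open.

1. What is the smallest valid $k_0$? Our argument gives no explicit value, and does not determine $R_2$.
2. For large $k$, is the absolute ratio also $\frac43+\frac2{9k}$? The terms that we neglect matter when $OPT(D_k)/k$ is bounded.

## Appendix A. Rounds without Resets

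*Proof of Lemma 4.5.* We prove that, for $T<j\le T'-2$,
$$E_j-E_{j-1}\le-\tfrac13\lambda_j+\big(\tfrac14+O(\delta)\big)\lambda_{j+1}+O(\delta)\lambda_{j+2},\tag{7}$$
with absolute implied constants. For a sufficiently small $\delta$, summing (7) and applying Lemma 4.4 to the last two rounds proves the lemma.

If generation $j$ is loose, then $\lambda_{j+1}\ge\frac14$, and (7) follows from Lemma 4.4. Assume that it is not loose. Let $t$ be the larger of $s^-$ and its $k$th largest gap after round $j+2$, taking a missing gap as $0$. Then $|z(t)|\le\delta$.

Let $\mu\le4$ be the mass of non-small items of round $j+2$ that enter generations $\le j$. If generation $j+1$ is loose, then $\lambda_{j+2}\ge\frac14$. Otherwise all its waiting bins receive non-small items, so $\mu\le\lambda_{j+2}$. In both cases $\mu=O(\lambda_{j+2})$. By Lemma 3.1(a), the items of $D$ in $(s^-,t]$ have mass at most $\mu$.

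**Weights.** Put
$$w_0(x)=\Big[\frac14+\frac{z(x)}6+\frac{z(t)}{12}\Big]_{1/3}^{2/3}.$$
The clipping is symmetric about $\frac12$. Hence, whenever $x+y+g=1$,
$$w_0(x)+w_0(y)\ \text{ lies between }\ 1\ \text{ and }\ 1-\tfrac16(z(g)-z(t)).\tag{8}$$
Let $w$ be $0$ on small items, $\frac43-w_0(1-x)$ on large items $x$, and $w_0$ on all others.

**The bin $P$.** With at most two non-small items, $w(P)\le\frac43$. With four, each has $z\le3\delta+o(1)$ and weight $\frac13$.

With three, all have weight $w_0$, since both formulas give $\frac23$ for a large one. Let $x$ be the smallest. If $w(x)>\frac13$, the unclipped formula bounds the total by $\frac54+\frac\delta4$. If $w(x)=\frac13$, then (8) bounds it by $\frac43+\frac16(z(t)-z(x))^+$. Thus $\langle w\rangle\le\frac43+O(\delta\mu)$.

**The bins of generation $j$.** Evaluate them after round $j$, when they have no small items. A bin weighs at least $1$ if it has three or more items, a large item with a companion, or gap at most $t$. Other bins fall short of $1$ by at most:

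- $\frac13$, for a waiting bin;
- $\frac14+O(\delta)$, for a lone large non-host, since $z(g)<2$;
- $\frac16+O(\delta)$, for a two-item bin, since $z(g)<1$.

A bin with gap at most $s^+$ falls short by only $O(\delta)$.

Every bin that falls short receives a non-small item in round $j+1$ or $j+2$. Those with gap above $s^+$, including the waiting bins, receive one in round $j+1$. So the non-waiting bins served in round $j+1$ have mass at most $\lambda_{j+1}$. The remaining ones have mass at most $\mu$, and fall short by $O(\delta)$ each. Therefore
$$N_j-N_{j-1}\le\langle w\rangle-\tfrac13m_j+\tfrac13\sigma_j+\big(\tfrac14+O(\delta)\big)\lambda_{j+1}+O(\delta\mu),$$
which gives (7). ∎

## Appendix B. The First Rounds in Case 2

*Proof of Lemma 4.6.* There are no quadruples, and triples have no large items. So $\alpha\le\beta+o(1)\le\frac13+o(1)$ and $a\ge\frac23-o(1)$. Put $\omega=4s-1$ and $\rho=1/(4\omega)$. Then $\omega\le s$ and $\frac34\le\rho=O(1)$.

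Small items with $z>-3+2\theta$, and large items above $2s+\theta\epsilon$, do not occur in a typical $P$. They exceed $\omega$, so their mass is $o(1)$. Ignore every bin that receives one in the first $K$ rounds, together with its contents. Each remaining large item is a host, and each remaining waiting bin has room for any light or medium item.

By Lemma 4.4, we may decrease $T$ to the last round with a remaining active item. If there is none, then $E_T\le o(1)$ and we are done. For $j\le T$, let $t_j$ be the smallest remaining active item of rounds $j,\dots,T$. Then $z(t_j)\le-3+2\theta$.

**Weights.** In round $j<T$, *mark* a heavy non-large item $x$ if $z(x)+z(t_{j+1})\le2\theta$. The *excess* of a non-small item $x$ is $x-\frac12$ if it is large, and $(x-1+2s)^+$ otherwise. Its weight is $\rho$ times its excess, plus the following amount.

| Round | Light | Medium | Marked | Other heavy |
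|---|---|---|---|---|
| $j<T$ | $\frac38$ | $\frac7{16}$ | $\frac12$ | $\frac58$ |
| $j=T$ | $\frac38$ | $\frac12$ | – | $\frac58$ |

A small item $x$ has weight $\rho x$, which is *doubled* in round $j$ if $x\ge t_j$. In particular, active items have doubled weight.

**The bin $P$.** We sum its weight over the $T$ rounds, up to $o(1)$.

A heavy item in a typical triple has $z\le3$, so it is marked in every round $j<T$. The triple therefore weighs at most $\frac54T+\frac18$.

In a typical pair without a large item, the excesses and small items total at most $\omega$. Before marking and doubling, it weighs at most $\frac32$ per round. Doubling in round $j$ adds at most $\frac14$. If it occurs for $j\ge2$, both heavy items are marked in round $j-1$, which saves $\frac14$. The total is at most $\frac32T+\frac14$.

In a typical pair with a large item, the excesses and small items total at most $\omega/2$. The same argument, with one marked item, gives $\frac{11}8T+\frac18$.

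Thus the total weight $W$ of the first $T$ rounds satisfies
$$W+\tfrac38\alpha\le(1-\beta)\big(\tfrac54T+\tfrac18\big)+\beta\big(\tfrac32T+\tfrac38\big)+o(1)\le\tfrac43T+\tfrac5{24}+o(1).\tag{9}$$

**Bins with small items.** Evaluate each generation-$j$ bin after round $j$. Suppose that it has $i\ge1$ small items, and that its other items leave room $g$. By Lemma 3.1(b), the small items total at least $\frac i{i+1}g$, up to errors with negligible sum. So they weigh at least $\rho g$. According to its non-small items, the bin weighs at least $1$ as follows.

- With none, it weighs at least $2\rho\cdot\frac23\ge1$.
- With only a large item, it weighs at least $\frac58+\frac\rho2\ge1$.
- With only one other heavy item, it weighs at least $\frac12+2s\rho\ge1$.
- With only one light or medium item, $i\ge2$, since otherwise the bin crosses $s$. It weighs at least $\frac38+\frac83s\rho>1$.
- With two non-large items, their excesses and $g$ total at least $\omega$. It weighs at least $\frac34+\rho\omega=1$.
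- In every other case, the non-small items alone suffice.

**Bins without small items.** As in Lemma 4.4, a light item with only a non-heavy companion gives a bin crossing $s+\theta\epsilon$. Only two other kinds of finished bin can weigh less than $1$.

The first kind has $j<T$, and consists of two medium items, or of a marked item and a light or medium item. It weighs at least $\frac78$ plus $\rho$ times its excess. Since the $z$-values of its items and its gap sum to $3$, its gap $g$ exceeds $t_{j+1}$.

This bin precedes the bin that receives the active item $t_{j+1}$. Indeed, the latter is either of a later generation, or is waiting after round $j$ and would have accepted the light or medium item. By Lemma 3.1(a), our bin receives further items by the end of round $T$. If one is non-small, it pays $\frac18$. Otherwise they total at least $g/2$, and bring the weight to at least $\frac78+\rho\omega/2=1$.

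The second kind is a waiting bin, which falls short by at most $\frac38$. Suppose that $j<T$. If generation $j$ is not loose, the bin receives in round $j+1$ a non-small item or only active items. Either suffices, by the bounds above. If generation $j$ is loose, all light items of round $j+1$ enter older generations. Each has weight at least $\frac14$ left after paying for a bin of the first kind. Since $\frac14a\ge\frac38\alpha$, together they pay for all waiting bins of generation $j$.

Only the waiting bins of generation $T$ remain unpaid, so $N_T\le W+\frac38\sigma_T+o(1)$. Together with (9) and $\sigma_T\le\alpha$, this proves the lemma. ∎

## Appendix C. Weights near One Quarter

*Proof of Lemma 4.7.* (a) Ignore items of size at most $r$. The definition gives three bounds.

- A non-large item $\frac14+p\eta$ weighs at most $\frac38+\frac p8$.
- An item of size at most $\frac12-y\eta$, with $y\ge0$, weighs at most $\max\{\frac12,\frac58-\frac y{16}\}$.
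- A large item $\frac12+y\eta<1-r$ weighs $\min\{\frac34,\frac12+\frac y8\}$.

An item of size at least $1-r$ has no companion. Any other large item has at most two. The first bound, for two companions, and the second, for one, show that its bin weighs at most $\frac54$.

Now consider a bin without a large item. Four items weigh at most $\frac32$, and two weigh at most $\frac54$. Three items weigh at most $\frac12$ each, unless one equals $\frac12-y\eta$ with $y\le2$. In that case the total is at most
$$\big(\tfrac58-\tfrac y{16}\big)+\big(\tfrac34+\tfrac y8\big)\le\tfrac32 .$$
As $P$ has a large item with probability $\alpha$, (a) follows.

(b) Every item weighs at least $\frac14$, and every item of size at least $\frac14+\eta$ weighs at least $\frac12$. A one-item bin crosses $\frac12$, and four items weigh at least $1$.

For three items, we may assume that all are below $\frac14+\eta$. Since $B$ does not cross $\frac14$, their total size exceeds $\frac34$. Linearity gives $v(B)>\frac98$.

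For two items $x\le y$, we may assume $x<0.26$. Then $g(B)<0.26$ and $y>0.48$, so
$$v(B)=1+\phi(x)-\phi\Big(\frac{x+g(B)}2\Big)\ge1-\big(\phi(g(B))-\phi(x)\big)^+ .$$

(c) Without a large item, apply (b). An item of size at least $1-r$ weighs $1$. Any other large item $b$ in an $r$-bin has companions. Two companions give total weight at least $\frac12+\frac14+\frac14$. A single companion $x$ satisfies $x\ge1-r-b$, so $v(x)\ge\phi(1-r-b)=1-v(b)$. ∎
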